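\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\MS}{MS}
\DeclareMathOperator{\FB}{FB}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Op}{Op}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\bf\Large Basic Filters for the Mel-Spectrogram:\\[1mm] How Close Can They Get?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
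\end{center}

\noindent Abstract:
Learnable audio front ends often replace the mel-spectrogram by a filter bank whose squared outputs are averaged in time. D\"orfler, Grill, Bammer and Flexer bounded the difference between the two feature maps by an $L^2$-distance of weighted ambiguity functions, leaving open how small the difference can be made. We determine its optimal order for regular, compactly supported windows. An explicit filter, sub-sampled at the critical rate, has a worst-case error of at most a constant times the largest second difference of the mel weights. If the window fills more than half of the FFT frame and the mel filters have any fixed continuous shape, then no filter, averaging function or stride achieves a better order. There is exactly one family of exceptions: a cosine-power window paired with a cosine-power mel filter of twice the exponent. For the Hann window and bandwidth $B$, the optimal error has order $B^{-1}$ for triangular mel filters and $B^{-2}$ for every $C^2$ shape other than $\cos^4$, for which it has order $B^{-4}$. In the $B^{-2}$ case, the earlier bound is at least of order $B^{-3/2}$, whichever filter is inserted.

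\section{Introduction}

The first layer of a neural network for audio usually measures energy in time-frequency cells. The mel-spectrogram does so by averaging a spectrogram over frequency. Trainable front ends such as LEAF~\cite{leaf} instead filter the signal and average the squared modulus over time. It is useful to know how accurately the second architecture can express the first.

And\'en and Mallat~\cite[Section II-B]{anma} argued that the two are close when the mel filter is wide, without estimating the error; see also~\cite{rpw}. D\"orfler, Grill, Bammer and Flexer~\cite{dgbf} wrote both feature maps as quadratic forms of Gabor multipliers. Their main theorem bounds the error of a \emph{given} filter by the $L^2$-distance of two spreading functions. It yields exact agreement for Gaussians without sub-sampling, whereas Hann windows and triangular mel filters are treated numerically. More recently, Haider et al.~\cite[Section IV-A]{isac} noted that the proper averaging function is in general unknown. Related operator problems are the Hilbert--Schmidt approximation by Gabor multipliers with prescribed windows~\cite{doto} and the comparison of Fourier and STFT multipliers~\cite{bbcfs}. For the mel-spectrogram we know of no earlier rate of approximation and no lower bound.

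Here we prove an a priori estimate together with its converse. The converse is the harder part, since it must hold for every filter, every stride and every averaging function, of either sign. The findings are these:
\begin{itemize}
\item The optimal error is governed by the largest second difference of the mel weights. We identify all pairs of a window and a filter shape for which it is of smaller order.
\item Oversampling is unnecessary for reaching this order. The FFT may be as short as the window, and the stride may be asymptotically as large as the inverse bandwidth, but no larger.
\item For our class of windows, a mel filter covering two or more frequency bins cannot be reproduced exactly, not even as a limit.
\end{itemize}

Section~\ref{sec:tf} fixes notation. Section~\ref{sec:struct} describes the two feature maps and poses the questions that are answered in Section~\ref{sec:main}. Section~\ref{sec:disc} discusses the scope of the answers. The proofs are in the appendices.

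\section{Time-frequency concepts}\label{sec:tf}

Signals are complex-valued functions in $L^2(\R)$. We write
$\hat f(x)=\cF f(x)=\int f(t)e^{-2\pi ixt}\,dt$ and $T_bf=f(\cdot-b)$. The short-time Fourier transform (STFT) with a real window $g$ is $\cV_gf(b,x)=\cF(f\cdot T_bg)(x)$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

For a kernel $Y(x,y)$, we denote by $\|Y\|$ the norm of the associated operator on $L^2$ and by $\|Y\|_{\rm HS}$ its Hilbert--Schmidt norm. Schur's test states that
\[
\|Y\|^2\le \sup_x\int|Y(x,y)|\,dy\cdot\sup_y\int|Y(x,y)|\,dx ,
\]
and Hilbert's inequality states that $1/(x+y)$ has norm $\pi$ on $L^2(0,\infty)$. We need two further classical results.
\begin{enumerate}
\item[(W)] If $\Phi\in L^\infty(\R)$, $G\in L^1(\R)$ and $\Phi*G=0$, then $\cF^{-1}G$ vanishes on the support of the distribution $\cF^{-1}\Phi$ (Wiener; see~\cite[Theorem 9.3]{rudin}).
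\item[(T)] If $u\in L^1(\R)$ and the convex hull of its support has length $l\in(0,\infty)$, then the number of zeros of $\hat u$ in $\{z\in\C:|z|\le r\}$, counted with multiplicity, is asymptotic to $2lr$ (Titchmarsh~\cite{titch}).
\end{enumerate}

\section{The structure of the two feature maps}\label{sec:struct}

\subsection{Windows and mel filters}

We take the FFT length as the unit of time. This change of variables makes the frequency step $\beta$ of~\cite{dgbf} equal to $1$.

\begin{definition}
A window $g\in C^1(\R)$ is \emph{admissible}, of length $L\in(0,1]$, if it is positive on $(-L/2,L/2)$ and zero elsewhere, and if, with $\rho=g^2$ and $\gamma(x)=|x\hat g(x)|$,
\[
\Gamma=\sup_{x\in\R}\sum_{k\in\Z}\gamma(x-k)<\infty,\qquad
\Theta=\int\xi^2|\hat\rho(\xi)|\,d\xi<\infty .
\]
It is a \emph{cosine-power window} of exponent $q>1$ if $g(t)=Ce^{at}\cos^q(\pi t/L)$ on its support, with $C>0$ and $a\in\R$.
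\end{definition}

Throughout, $g$ is admissible. Note that $\rho\in C^2(\R)$. Both finiteness conditions hold if $g\in C^1(\R)$ is smooth on $[-L/2,L/2]$, as the Hann and Blackman windows are. By \emph{the Hann window} we mean $\cos^2(\pi t)$ with $L=1$. Lengths $L<1$ correspond to zero-padding.

Channels can be treated one at a time. A \emph{mel filter} is a non-zero, finitely supported sequence of weights $c_k\ge0$, $k\in\Z$. We put
\[
d_k=c_{k+1}-2c_k+c_{k-1},\qquad \delta(c)=\max_k|d_k| .
\]
A \emph{shape} is a continuous function $\Lambda$ on $\R$ that is positive on $(-\frac12,\frac12)$ and zero elsewhere. It generates the mel filters
\[
c^{B,\nu}_k=\Lambda\big((k-\nu)/B\big)
\]
of bandwidth $B\ge3$ and center $\nu\in\R$. We call $\Lambda$ \emph{matched} to $g$ if $g$ is a cosine-power window of exponent $q$ and $\Lambda(\omega)$ is a multiple of $\cos^{2q}(\pi\omega)$ on its support.

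\subsection{The feature maps as kernels}

A \emph{design} consists of a filter $h\in L^2(\R)$, a stride $\alpha>0$ and a real averaging function $\varpi\in\ell^1(\alpha\Z)$. For $b\in\alpha\Z$, the feature maps of~\cite{dgbf} are
\[
\MS(f)(b)=\sum_kc_k|\cV_gf(b,k)|^2,\qquad
\FB(f)(b)=\sum_l|(f*h)(\alpha l)|^2\,\varpi(\alpha l-b).
\]
The \emph{error} of a design is the least $\eps$ with $|\MS(f)(b)-\FB(f)(b)|\le\eps\|f\|_2^2$ for all $f$ and $b$. The \emph{optimal error} $E(c)$ is the infimum over all designs.

Translating $f$, we may take $b=0$. Both maps then have the form $\iint Y(x,y)\hat f(y)\overline{\hat f(x)}\,dx\,dy$, with the respective Hermitian kernels
\begin{equation}\label{eq:kernels}
K[c](x,y)=\sum_kc_k\,\hat g(x-k)\hat g(k-y),\qquad
F(x,y)=H(x)\overline{H(y)}\,W(x-y),
\end{equation}
where $H=\overline{\hat h}$ and $W(\xi)=\sum_l\varpi(\alpha l)e^{-2\pi i\alpha l\xi}$. Writing $K=K[c]$, the error equals $\|K-F\|$.

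The main theorem of~\cite{dgbf} bounds the error by the $L^2$-norm of the difference of the two spreading functions, each of which is an ambiguity function times a periodic weight. The passage from kernels to spreading functions is unitary, so that theorem reads
\begin{equation}\label{eq:old}
|\MS(f)(b)-\FB(f)(b)|\le\|K-F\|_{\rm HS}\,\|f\|_2^2 .
\end{equation}

We also use $K[e]$ for other sequences $e$. Parseval's identity on $[-\frac12,\frac12]$ gives
\begin{equation}\label{eq:bessel}
\|K[e]\|\le\|g\|_\infty^2\|e\|_\infty .
\end{equation}
Hence $E$ is Lipschitz in the supremum norm. It is also positively homogeneous and invariant under integer shifts of $c$.

\subsection{Questions}
\begin{enumerate}
\item[(i)] How large is $E(c)$, and which design attains its order?
\item[(ii)] Does \eqref{eq:old}, optimized over all designs, give this order?
\end{enumerate}

\section{The mel-spectrogram and optimal filters}\label{sec:main}

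Let $\chi$ be the indicator function of $[-\frac12,\frac12]$. To a mel filter $c$ we attach the non-negative quadratic spline
\begin{equation}\label{eq:spline}
S=\sum_kc_k\,T_k(\chi*\chi*\chi).
\end{equation}
Our main result answers the first question.

\begin{theorem}\label{th:main}
Let $g$ be an admissible window of length $L$.
\begin{enumerate}
\item[(a)] Let $c$ be a mel filter supported in $n$ consecutive integers, and choose
\[
h=\cF^{-1}\big(\sqrt S\,\big),\qquad \varpi=\alpha g^2,\qquad 0<\alpha\le\frac1{n+2}.
\]
Then, with $C_g=\frac18\|g\|_\infty^2+\frac12\Gamma^2+\frac38\Theta$, all $f\in L^2(\R)$ and $b\in\alpha\Z$ satisfy
\[
|\MS(f)(b)-\FB(f)(b)|\le C_g\,\delta(c)\,\|f\|_2^2 .
\]
\item[(b)] If $L>\frac12$ and $g$ is not a cosine-power window, there is $\eta=\eta(g)>0$ such that $E(c)\ge\eta\,\delta(c)$ for every mel filter with $\delta(c)\le\eta\max_kc_k$.
\item[(c)] If $L>\frac12$ and the shape $\Lambda$ is not matched to $g$, then
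\[
E(c^{B,\nu})\asymp\delta(c^{B,\nu})\qquad\text{for all }B\ge3,\ \nu\in\R,
\]
with constants depending only on $g$ and $\Lambda$.
\item[(d)] If $\Lambda$ is matched to $g$, then $E(c^{B,\nu})/\delta(c^{B,\nu})\to0$ as $B\to\infty$, uniformly in $\nu$.
\end{enumerate}
\end{theorem}

The proof occupies Appendices~\ref{app:upper}--\ref{app:matched}. The lower bounds rest on one property of \eqref{eq:kernels}: in the quotient of two diagonal blocks of $F$ the factor $W$ cancels, and a kernel of rank one remains. We show that this property is stable in operator norm, with no regularity assumption on the design. Quotients of blocks of $K$ must therefore be close to rank one. On the scale of a few bins, a count of complex zeros forces the weights to be nearly quadratic. On a larger scale, the weights and the window must then solve differential equations whose solutions are the cosine powers.

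\begin{remark}
Taking the square root of the mel filter and averaging with $g^2$ was proposed in~\cite{anma}, and the numerical recipe of~\cite{dgbf} also takes the square root of a smoothed mel filter. What is new in (a) is the estimate, including the effect of both sampling steps. The use of quadratic forms follows~\cite{dgbf}.
\end{remark}

For the usual shapes we obtain explicit rates, with any amount of zero-padding. Part (b) below answers the second question in the negative.

\begin{theorem}\label{th:rates}
Let $g$ be admissible and let $\Lambda$ be a shape. The following hold for all $B\ge3$ and $\nu\in\R$, with constants depending only on $g$ and $\Lambda$.
\begin{enumerate}
\item[(a)] If $\Lambda$ is a triangle, symmetric or not, then $E(c^{B,\nu})\asymp B^{-1}$.
\item[(b)] If $\Lambda\in C^2(\R)$ is not matched to $g$, then $E(c^{B,\nu})\asymp B^{-2}$. In contrast, there is $\eta>0$ such that every design has $\|K-F\|_{\rm HS}\ge\eta B^{-3/2}$.
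\item[(c)] If $g$ is the Hann window and $\Lambda=g^2$, then $E(c^{B,\nu})\asymp B^{-4}$.
\end{enumerate}
\end{theorem}

A condition for exact reproduction is derived in~\cite{dgbf} as a corollary of \eqref{eq:old}. In the present setting exact reproduction occurs only in the trivial case.

\begin{proposition}\label{pr:exact}
A mel filter has $E(c)=0$ if and only if it has exactly one non-zero weight.
\end{proposition}

\begin{example}
For the Hann window, $C_g<1$. Indeed,
\[
\hat g(x)=\frac{\sin\pi x}{2\pi x(1-x^2)},\qquad
\hat\rho(\xi)=\frac{3\sin\pi\xi}{2\pi\xi(1-\xi^2)(4-\xi^2)} .
\]
For $0<x<1$, the series $\sum_k((x-k)^2-1)^{-1}$ telescopes to zero, and only its terms $k=0,1$ are negative. With $\sin\pi x\le4x(1-x)$ we find
\[
\sum_k\gamma(x-k)=\frac{\sin\pi x}{\pi}\Big(\frac1{1-x^2}+\frac1{x(2-x)}\Big)
\le\frac4\pi\Big(\frac x{1+x}+\frac{1-x}{2-x}\Big)\le\frac8{3\pi}.
\]
Further, $\int\xi^2\hat\rho=1$ and $\hat\rho\ge0$ on $[-3,3]$, so $\Theta\le1+4\int_3^\infty\xi^2|\hat\rho|\le1+\frac1\pi\log\frac85$. This gives $C_g<0.92$. A symmetric triangle of height one and base $B$ is thus reproduced with error at most $4/B$.
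\end{example}

\subsection{Choice of the stride and corrected filters}

Theorem~\ref{th:main}(a) allows $\alpha=1/(B+3)$. This stride cannot be enlarged by any fixed factor.

\begin{proposition}\label{pr:stride}
For every shape and every $\theta>1$ there are $\eta,B_0>0$ such that, for $B\ge B_0$, every design with $\alpha\ge\theta/B$ has error at least $\eta$ for $c^{B,\nu}$.
\end{proposition}

The gain for matched pairs is obtained with a small stride and with corrections to both the filter and the averaging function. For the Hann window and $\Lambda=g^2$, the order $B^{-4}$ is attained by
\begin{equation}\label{eq:hann}
\hat h(x)=\Big(g+\frac{\pi^2}{B^2}\chi\Big)\Big(\frac{x-\nu}B\Big),\qquad
\varpi=\alpha\Big(g^2-\frac{2\pi^2}{B^2}\,g\Big).
\end{equation}

\section{Discussion and perspectives}\label{sec:disc}

For unmatched pairs, Theorem~\ref{th:main} shows that training a filter and its averaging function to imitate a mel channel can improve on an explicit design by a constant factor at most. The rate $B^{-1}$ of the standard mel-spectrogram is caused by the corners of its triangles. Smoothing them gains one power of $B$, and matching the shape to the Hann window gains three.

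Without sub-sampling, equality of the two maps is an identity between triple products of time and frequency multipliers. It has the form of the star-triangle relation of integrable models, see~\cite{kashaev}. This analogy makes exceptional pairs plausible, although the proofs do not use it.

Our results concern the worst case over complex signals on the line and say nothing about classification accuracy. The constants in the lower bounds are not explicit. The estimate \eqref{eq:old} remains available for windows outside our class, such as the Hamming window. Lower bounds for real signals, general shapes with $L\le\frac12$, and the exact rate for the other matched pairs are left open.

\appendix

\section{Proof of Theorem~\ref{th:main}(a)}\label{app:upper}

From now on $\xi=x-y$. For $u,v\in L^2$ supported in $[-\frac12,\frac12]$, Parseval's identity gives $\sum_k\hat u(x-k)\hat v(k-y)=\widehat{uv}(\xi)$. Taking $u,v\in\{g,g'\}$, we obtain
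\begin{equation}\label{eq:moments}
K[1]=\hat\rho(\xi),\qquad K[k]=\frac{x+y}2\,\hat\rho(\xi),\qquad
K[(k-x)(k-y)]=R(\xi)\hat\rho(\xi),
\end{equation}
where $R$ is the meromorphic function
\[
R=\frac{\cF(g'^2)}{4\pi^2\hat\rho}.
\]
For a function $S$ with Lipschitz derivative, $S(k)$ differs from the affine interpolant of $S$ at $x$ and $y$ by $S[x,y,k](k-x)(k-y)$. The divided difference satisfies $|S[x,y,k]|\le\frac12\|S''\|_\infty$. By \eqref{eq:moments},
\begin{equation}\label{eq:newton}
K[S|_\Z]=\frac{S(x)+S(y)}2\,\hat\rho(\xi)+\sum_kS[x,y,k]\,(k-x)(k-y)\,\hat g(x-k)\hat g(k-y).
\end{equation}

Now let $S$ be the spline \eqref{eq:spline} and $\delta=\delta(c)$. Then
\begin{equation}\label{eq:splineprop}
S(k)=c_k+\frac{d_k}8,\qquad S'(k)=p_k:=\frac{c_{k+1}-c_{k-1}}2,\qquad
S''=d_k\ \text{ on }(k-\tfrac12,k+\tfrac12).
\end{equation}
Since $0\le S(x+t)\le S(x)+S'(x)t+\delta t^2/2$ for all $t$, we have Glaeser's inequality~\cite{glaeser}
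\begin{equation}\label{eq:glaeser}
S'^2\le2\delta S .
\end{equation}
So $H=\sqrt S$ has Lipschitz constant $\sqrt{\delta/2}$. It is supported in an interval $J=[x_-,x_+]$ of length $n+2\le1/\alpha$.

Poisson's formula gives $W(\xi)=\sum_j\hat\rho(\xi-j/\alpha)$ almost everywhere. As in the IMS localization formula, we use
\begin{equation}\label{eq:ims}
\tfrac12\big(S(x)+S(y)\big)=H(x)H(y)+\tfrac12\big(H(x)-H(y)\big)^2 .
\end{equation}
If $Y$ denotes the sum over $k$ in \eqref{eq:newton}, it follows that
\[
K-F=-\tfrac18K[d]+Y+\tfrac12\big(H(x)-H(y)\big)^2\hat\rho(\xi)-H(x)H(y)\sum_{j\ne0}\hat\rho(\xi-j/\alpha).
\]
The first term has norm at most $\delta\|g\|_\infty^2/8$ by \eqref{eq:bessel}. Next, $|Y|\le\frac\delta2\sum_k\gamma(x-k)\gamma(y-k)$ and $\|\gamma\|_1\le\Gamma$, so Schur's test gives $\|Y\|\le\delta\Gamma^2/2$. The third term is dominated by $\frac\delta4\xi^2|\hat\rho(\xi)|$ and has norm at most $\delta\Theta/4$.

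In the last term, let $x,y\in J$ and $j\ge1$. Then $|\xi-j/\alpha|\ge(x_+-x)+(y-x_-)$, and therefore
\[
H(x)H(y)\le\tfrac\delta2(x_+-x)(y-x_-)\le\tfrac\delta8(\xi-j/\alpha)^2 .
\]
The case $j\le-1$ is symmetric. The intervals $J+j/\alpha$ do not overlap, so Schur's test bounds the last term by $\delta\Theta/8$. Adding the four bounds proves (a). \qed

\section{Proof of Theorem~\ref{th:main}(b), (c)}\label{app:lower}

\subsection{Quotients of blocks}

Let $J$ be a compact interval with $0<|J|\le1$. A \emph{test function} is a measurable $\phi$ on $J$ with $|\phi|\le1$. It is \emph{balanced} if $\int\phi=0$. For a bounded kernel $Y$ on $J^2$ put
\[
\langle Y\rangle_{\phi,\psi}=\iint Y(x,y)\phi(x)\psi(y)\,dx\,dy,\qquad
\cD(Y)=\sup\big|\det\big(\langle Y\rangle_{\phi_r,\psi_s}\big)_{r,s=1,2}\big| ,
\]
with the supremum over all test functions. The functional $\cD$ is homogeneous of degree two and continuous under uniform convergence. It vanishes exactly on kernels of rank at most one. A smooth $Y$ has $\langle Y\rangle_{\phi,\psi}=0$ for all balanced $\phi,\psi$ if and only if $\partial_x\partial_yY=0$, that is, $Y=u(x)+v(y)$.

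\begin{lemma}\label{le:rank}
For $r=1,2$, let $K_r\in C^1(J^2)$ and $F_r=H_r(x)\overline{H_r(y)}W(x-y)$, with $H_r\in L^2(J)$ and $W$ bounded. Suppose that $\|K_r-F_r\|\le\eps_r$, that $K_2$ has no zero, and that $|K_1/K_2|\le\lambda$ with $\lambda>0$. Then
\[
\cD(K_1/K_2)\le18\lambda\sigma(\eps_1+2\lambda\eps_2),\qquad
\sigma=\|1/K_2\|_\infty+\|\partial_x(1/K_2)\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $Z=1/K_2$ and let $x_0$ be the left endpoint of $J$. The formula
$Z(x,y)=Z(x_0,y)+\int_J\mathbf 1_{t<x}\,\partial_xZ(t,y)\,dt$
shows that pointwise multiplication by $Z$ increases the operator norm of a kernel by a factor of at most $\sigma$.

Put $Q=K_1/K_2$, $\eps=\eps_1+2\lambda\eps_2$ and $G=\{|H_1|^2\le2\lambda|H_2|^2\}$. Let $m=H_1/H_2$ at points of $G$ where $H_2\neq0$, and $m=0$ elsewhere. On $G^2$ we have $F_1=m(x)\overline{m(y)}F_2$, so $K_1-m(x)\overline{m(y)}K_2$ has norm at most $\eps$ on $L^2(G)$. Hence $Q-m(x)\overline{m(y)}$ has norm at most $\sigma\eps$ there.

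On $G'=J\setminus G$, the function $\tilde m=H_2/H_1$ satisfies $|\tilde m|^2\le1/(2\lambda)$. In the same way, $1-\tilde m(x)\overline{\tilde m(y)}Q$ has norm at most $\sigma\eps/(2\lambda)$ on $L^2(G')$. The real part of this kernel is at least $\frac12$, so its norm is at least $|G'|/2$. Thus $|G'|\le\sigma\eps/\lambda$.

Consequently, for all test functions,
\[
\big|\big\langle Q-m(x)\overline{m(y)}\big\rangle_{\phi,\psi}\big|\le\sigma\eps+2\lambda|G'|\le3\sigma\eps .
\]
Each matrix in the definition of $\cD(Q)$ has entries bounded by $\lambda$. It lies entrywise within $3\sigma\eps$ of a singular matrix with entries bounded by $2\lambda$. Its determinant is therefore at most $18\lambda\sigma\eps$ in modulus.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:exact}]
If $c_k$ is the only non-zero weight, take $H=T_k\hat g$ and $W\equiv c_k$.

Suppose that $E(c)=0$ and that there are $n\ge2$ non-zero weights. Write $K(x,y)=\langle v(x),v(y)\rangle$ with $v(x)=(\sqrt{c_k}\,\hat g(x-k))_{c_k\ne0}\in\C^n$. A non-trivial linear combination of the components of $v$ is the Fourier transform of $g$ times a non-zero trigonometric polynomial. It is entire and non-zero, so $v(J)$ spans $\C^n$ for every interval $J$.

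Choose $J$ with $K\ne0$ on $J^2$, and $x_0\in J$. By Lemma~\ref{le:rank}, the kernel $Q_\theta(x,y)=K(x+\theta,y+\theta)/K(x,y)$ has rank at most one for every real $\theta$. Differentiate
$Q_\theta(x,y)Q_\theta(x_0,x_0)=Q_\theta(x,x_0)Q_\theta(x_0,y)$
at $\theta=0$. As $Q_\theta$ is Hermitian and $Q_0=1$, we obtain
\[
(\partial_x+\partial_y)K=\big(u(x)+\overline{u(y)}\big)K
\]
for a smooth function $u$. So $\tilde v=v'-uv$ satisfies $\langle\tilde v(x),v(y)\rangle=-\langle v(x),\tilde v(y)\rangle$. Since $v(J)$ spans $\C^n$, the assignment $v(x)\mapsto\tilde v(x)$ extends to a well-defined skew-Hermitian linear map.

Let $v_1,v_2$ be the components of $v$ along two orthonormal eigenvectors of this map. They are linearly independent and solve $v_r'=(u+i\lambda_r)v_r$ with real $\lambda_r$. Hence $v_2=Ce^{i\lambda x}v_1$ with real $\lambda\ne0$, first on $J$ and then on $\R$. This makes $\cF^{-1}v_2$ a multiple of a proper translate of $\cF^{-1}v_1$. But both have support $[-L/2,L/2]$, a contradiction.
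\end{proof}

For $B\ge3$, the filter $c^{B,\nu}$ has at least two non-zero weights. Moreover, $E(c^{B,\nu})$ is continuous in $(B,\nu)$ and $1$-periodic in $\nu$. It is thus bounded away from zero when $B$ is bounded, and \emph{all lower bounds for shapes need only be proved as $B\to\infty$}.

\subsection{Three lemmas on the mel kernel}

Fix $I=[-\frac14,\frac14]$. Since $\operatorname{Re}\hat\rho>0$ on $[-\frac12,\frac12]$, the kernel
\[
P[e](x,y)=K[e](x,y)/\hat\rho(x-y)
\]
is defined on $I^2$. By \eqref{eq:moments},
\begin{equation}\label{eq:P}
P[1]=1,\qquad P[k]=\frac{x+y}2,\qquad P[k^2]=\frac{x^2+y^2}2+R(x-y).
\end{equation}

Suppose that $g$ has $m$ weak derivatives in $L^2(\R)$. This always holds for $m=1$, and for the Hann window it holds for $m=2$. By Parseval's identity, $x\mapsto((1+|k|^m)\hat g(x-k))_k$ is then an entire $\ell^2$-valued function. So if
\begin{equation}\label{eq:growth}
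|e_k|\le C(1+k^{2m}),
\end{equation}
then $K[e]$ is entire on $\C^2$, and the $C^1(I^2)$-norm of $P[e]$ is at most a fixed multiple of $C$. Pointwise convergence of sequences under a common bound \eqref{eq:growth} implies convergence of $P[e]$ in $C^1(I^2)$. We write $(\nabla e)_k=e_{k+1}-e_k$.

\begin{lemma}\label{le:zeros}
Let $e$ satisfy \eqref{eq:growth}, let $P[e]$ have finite rank on $I^2$, and let $b=\nabla^re$ be bounded for some $r\ge0$. If $L>\frac12$, then $b$ is constant. For any $L$, if $b$ is finitely supported, then $b=0$.
\end{lemma}

\begin{proof}
By the identity theorem, the meromorphic functions $P[e](\cdot,y)$, $y\in I$, span a finite-dimensional space. All their poles therefore lie in one countable set. Let $\zeta\in\C$ be a zero of $\hat\rho$, and let $s\ge0$ be an integer smaller than its multiplicity. Then $\partial_x^sK[e](y+\zeta,y)=0$ for all but countably many $y\in I$, and by analyticity for all $y$. This means that
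\[
\sum_ke_kG(y-k)=0,\qquad G(y)=\hat g^{(s)}(y+\zeta)\,\hat g(-y)\in L^1(\R).
\]
Taking differences in $y$, we may replace $e$ by $b$. Hence the bounded function $\Phi(y)=\sum_kb_ke^{-\pi(y-k)^2}$ satisfies $\Phi*G=0$.

The support of $\cF^{-1}\Phi$ is the support $\Sigma$ of the periodic distribution $\sum_kb_ke^{2\pi ikt}$. Plancherel's formula gives $\cF^{-1}G(t)=(\cF(g\,T_tg))^{(s)}(\zeta)$. By (W), for $t\in\Sigma$ the function $\cF(g\,T_tg)$ vanishes at all zeros of $\hat\rho$, with at least the same multiplicities.

If $0<|t|<L$, then the support of $g\,T_tg$ is an interval of length $L-|t|$, while that of $\rho$ has length $L$. By (T), such a $t$ cannot lie in $\Sigma$. If $b$ is finitely supported, we have a trigonometric polynomial vanishing on an interval, so $b=0$. If $L>\frac12$, periodicity gives $\Sigma\subset\Z$. Then $b$ is a polynomial in $k$, and being bounded it is constant.
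\end{proof}

\begin{lemma}\label{le:ode}
\emph{(i)} $R''$ is constant on $(-\frac12,\frac12)$ if and only if $g$ is a cosine-power window. In that case
\[
R(\xi)=r_0+ir_1\xi-A\xi^2,\qquad r_0,r_1\in\R,\quad A=\frac q{4q-2}\in\big(\tfrac14,\tfrac12\big).
\]
In particular, no admissible window has $R''\equiv0$ or $R''\equiv-1$.

\emph{(ii)} Let $U$ be a positive, non-constant $C^2$ function on an open interval containing $0$, with $U\le U(0)=1$. Suppose that, for some $d_*\in\R$,
\begin{equation}\label{eq:ode}
2R''(\xi)\,(U''-d_*U)+U'^2/U=0\qquad\text{for all }|\xi|<\tfrac12 .
\end{equation}
Then $g$ is a cosine-power window of some exponent $q$, and $U(\omega)^{1/(2q)}=\cos\kappa\omega$ for some $\kappa>0$.
\end{lemma}

\begin{proof}
(i) Constancy of $R''$ is equivalent to an identity $g'^2=A\rho''+A_1\rho'+A_0\rho$, and then $R''=-2A$. The coefficients are real, because $\rho,\rho',\rho''$ are real and, by compact support, linearly independent.

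On $(-L/2,L/2)$, the function $u=g'/g$ is $C^1$ and satisfies
\[
2Au'=(1-4A)u^2-2A_1u-A_0 .
\]
As $\log g\to-\infty$ at both ends, $u$ is unbounded above near the left end and unbounded below near the right end. Hence $A\ne0$, and $u'=\Pi(u)$ for a non-constant real polynomial $\Pi$ of degree at most two. Since $u$ takes every real value, uniqueness of solutions shows that $\Pi$ has no real zero. So $u$ is monotone, and it must decrease. Thus
\[
\Pi(u)=-\big((u-a)^2+q^2\kappa^2\big)/q,\qquad q,\kappa>0,\quad \frac1q=\frac{4A-1}{2A}.
\]
Integration gives $u=a-q\kappa\tan\kappa t$ with $\kappa=\pi/L$, and $g=Ce^{at}\cos^q\kappa t$. Finally, $g\in C^1(\R)$ forces $q>1$. The converse follows by reading the computation backwards.

(ii) Evaluating \eqref{eq:ode} at a point where $U'\ne0$ shows that $R''$ is constant. By (i), $R''=-q/(2q-1)$. For $V=U^{1/(2q)}$, equation \eqref{eq:ode} becomes $V''=d_*V/(2q)$. As $V$ is non-constant with maximum $V(0)=1$, it is a cosine.
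\end{proof}

Now let $\delta(c)\le1$ and fix a design. For $j\in\Z$, let $\eps_j$ be the norm of the restriction of $K-F$ to $(j+I)^2$; it is at most the error. With $p_j$ from \eqref{eq:splineprop}, write
\[
c_{j+k}=c_j+p_jk+\ell_j(k).
\]
Then $\ell_j(0)=0$, $\ell_j(\pm1)=d_j/2$, and $\ell_j$ has second differences $d_{j+k}$. Together with \eqref{eq:glaeser}, this gives
\begin{equation}\label{eq:apriori}
|\ell_j(k)|\le k^2/2,\qquad p_j^2\le2c_j+\tfrac14 .
\end{equation}
On $I^2$ we set
\[
P_j=P[c_{j+\cdot}]=c_j+p_j\frac{x+y}2+P[\ell_j],\qquad
N_j=P[\ell_j]-\frac{p_j^2}{4c_j}\,xy\quad(c_j>0).
\]
Note that $K(j+x,j+y)=\hat\rho(\xi)P_j(x,y)$.

\begin{lemma}\label{le:local}
There are $C_0,C$, depending only on $g$, such that the following holds. If $c_i\ge C_0$ and $c_j\le2c_i$, then
\begin{equation}\label{eq:local1}
\cD(c_iP_j/P_i)\le C(c_j+1)(\eps_i+\eps_j).
\end{equation}
If in addition $c_j\ge C_0$, then all balanced test functions satisfy
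\begin{equation}\label{eq:local2}
\Big|\Big\langle N_j-\frac{c_j}{c_i}N_i\Big\rangle_{\phi,\psi}\Big|\le C\big(\eps_i+\eps_j+c_j^{-1/2}\big).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:apriori}, $P_j=c_j+O(\sqrt{c_j+1})$ in $C^1(I^2)$. For large $C_0$ we may thus apply Lemma~\ref{le:rank} to $K_1=\hat\rho P_j$ and $K_2=\hat\rho P_i$, with $\lambda=C(c_j+1)/c_i=O(1)$ and $\sigma=O(1/c_i)$. This proves \eqref{eq:local1}.

For $c_j\ge C_0$ put $a_j(x)=1+p_jx/(2c_j)=1+O(c_j^{-1/2})$. Then $P_j=c_ja_j(x)a_j(y)+N_j$ and $N_j=O(1)$. With $a=a_j/a_i$ we obtain
\[
\frac{c_iP_j}{c_jP_i}=a(x)a(y)(1+Y),\qquad
Y=\frac{N_j}{c_j}-\frac{N_i}{c_i}+O(c_j^{-3/2})=O(c_j^{-1}).
\]
Pair this kernel with the uniformly bounded functions $\phi/a,\,1/a$ in $x$ and $\psi/a,\,1/a$ in $y$. The resulting determinant is $\frac14\langle Y\rangle_{\phi,\psi}+O(c_j^{-2})$. By \eqref{eq:local1} it is $O((\eps_i+\eps_j)/c_j)$. Multiplication by $c_j$ gives \eqref{eq:local2}.
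\end{proof}

\subsection{The limiting argument}

\begin{proposition}\label{pr:limit}
Let $L>\frac12$. Suppose that mel filters $c^{(n)}$, with splines $S_n$, satisfy
\[
\delta(c^{(n)})=1,\qquad M_n=\max_kc^{(n)}_k=c^{(n)}_0\to\infty,\qquad E(c^{(n)})\to0 .
\]
Then $g$ is a cosine-power window of some exponent $q$. Moreover, there is $\kappa>0$ such that, along a subsequence,
\[
U_n(\omega):=S_n(\sqrt{M_n}\,\omega)/M_n\to\cos^{2q}\kappa\omega\qquad\text{for }|\omega|\le\pi/(2\kappa).
\]
\end{proposition}

\begin{proof}
Choose designs whose errors tend to zero. We suppress $n$; the index $j$ may depend on $n$. Passing to a subsequence, we assume $d_0\to d_*$.

\emph{Step 1: $\max_j|d_{j+1}-d_j|\to0$, and $d_j\to0$ whenever $c_j$ stays bounded.}
It suffices to show that every choice of indices has a subsequence along which these conclusions hold. There are two cases.

Suppose that $c_j$ is bounded. By \eqref{eq:apriori}, we may assume $c_{j+k}\to e_k$ under a common quadratic bound, and $|\nabla^2e|\le1$. Since $c_0/P_0\to1$ uniformly, \eqref{eq:local1} with $i=0$ gives $\cD(P[e])=0$. By Lemma~\ref{le:zeros}, $\nabla^2e$ is a constant $d$. By \eqref{eq:P}, the kernel $P=P[e]$ has the form
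\[
P=\tfrac d4(x^2+y^2)+\tfrac d2R(x-y)+a_1(x+y)+a_0 .
\]
Having rank at most one, it satisfies $P\,\partial_x\partial_yP=\partial_xP\,\partial_yP$. Put $x=y+\xi$ and compare the coefficients of $y^2$. This gives $d^2(R''(\xi)+1)=0$ for all $|\xi|<\frac12$, so $d=0$ by Lemma~\ref{le:ode}(i). Thus $d_j$ and $d_{j+1}$ tend to zero.

Suppose that $c_j\to\infty$. We may assume $\ell_j\to e$ pointwise, with $|\nabla^2e|\le1$. By \eqref{eq:apriori} and $|p_{j+1}-p_j|\le1$, we have $c_{j+1}/c_j\to1$ and $p_{j+1}^2/c_{j+1}-p_j^2/c_j\to0$. Further, $\ell_{j+1}(k)-\ell_j(k+1)$ is affine in $k$, and affine sequences contribute nothing against balanced test functions. So \eqref{eq:local2} with $i=j+1$ shows that $P[\nabla e]=u(x)+v(y)$. This kernel has finite rank. Lemma~\ref{le:zeros}, applied to $\nabla e$, shows that $\nabla^2e$ is constant. Thus $d_{j+1}-d_j\to0$.

\emph{Step 2: if $c_j\to\infty$, then for every $|\xi|<\frac12$,}
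\begin{equation}\label{eq:discrete}
2R''(\xi)\Big(d_j-d_*\frac{c_j}M\Big)+\frac{p_j^2}{c_j}\to0 .
\end{equation}
It is enough to consider subsequences along which the bounded quantities $d_j$, $c_j/M$ and $p_j^2/c_j$ have limits $d$, $s$ and $z$. By Step 1, $\ell_j(k)\to dk^2/2$ and $\ell_0(k)\to d_*k^2/2$. As $c_0$ is maximal, $|p_0|\le\frac12$. So \eqref{eq:local2} with $i=0$ and \eqref{eq:P} give
\[
\big\langle\tfrac12(d-sd_*)R(x-y)-\tfrac14z\,xy\big\rangle_{\phi,\psi}=0
\]
for all balanced $\phi,\psi$. The mixed derivative of this kernel vanishes, which is \eqref{eq:discrete}.

\emph{Step 3: $d_*\ne0$.}
Assume $d_*=0$. Let $Z\in(0,2]$ be the maximum of $S'^2/(S+1)$, attained at $\omega$, and let $j$ be an integer nearest to $\omega$. The one-sided derivatives of this function at $\omega$ are
\[
\frac{S'(\omega)}{S(\omega)+1}\big(2S''(\omega\pm)-Z\big).
\]
Hence $Z/2$ lies between $S''(\omega-)$ and $S''(\omega+)$, and Step 1 gives $Z=2d_j+o(1)$.

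If $c_j$ is bounded along a subsequence, then $Z\to0$ along it, by Step 1. Otherwise $c_j\to\infty$ and $p_j^2/c_j=Z+o(1)$. Then \eqref{eq:discrete} gives $(R''(\xi)+1)Z\to0$, and again $Z\to0$, because $R''\not\equiv-1$.

Along a subsequence with $Z\to0$, choose new indices $j$ with $|d_j|=1$. Step 1 forces $c_j\to\infty$, and then $p_j^2/c_j\to0$. Now \eqref{eq:discrete} gives $R''\equiv0$, contrary to Lemma~\ref{le:ode}(i).

\emph{Step 4: rescaling.}
We have $0\le U_n\le1$, $U_n(0)\to1$ and $|U_n''|\le1$. A subsequence converges in $C^1_{\rm loc}(\R)$ to a function $U$. Let $J$ be the component of $\{U>0\}$ containing $0$. For $\omega\in J$ and $j$ nearest to $\sqrt M\omega$, \eqref{eq:splineprop} gives
\[
c_j/M\to U(\omega),\qquad p_j^2/c_j\to U'(\omega)^2/U(\omega),
\]
and $d_j=U_n''(\omega)$ except for countably many $\omega$.

Use \eqref{eq:discrete} for one $\xi$ with $R''(\xi)\ne0$. It shows that $U_n''$ converges almost everywhere on $J$, and boundedly, to a continuous function. Hence $U\in C^2(J)$ and $U_n''\to U''$ almost everywhere on $J$. Then \eqref{eq:discrete} yields \eqref{eq:ode} for all $\xi$. Since $d_*\ne0$ and $R''\not\equiv0$, the constant $1$ does not solve \eqref{eq:ode}. Lemma~\ref{le:ode}(ii) completes the proof.
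\end{proof}

If Theorem~\ref{th:main}(b) failed, there would be mel filters with $E/\delta\to0$ and $\delta/\max_kc_k\to0$. After scaling and shifting, they would satisfy the hypotheses of Proposition~\ref{pr:limit}, so $g$ would be a cosine-power window. This proves (b).

In (c), the upper bound is (a). Normalize $\max\Lambda=1$, and suppose that $E/\delta\to0$ along $c^{B_n,\nu_n}$ with $B_n\to\infty$. By uniform continuity $\delta\to0$. Proposition~\ref{pr:limit} therefore applies after division by $\delta$ and an integer shift of $\nu_n$. We may assume $-\nu_n/B_n\to\omega_0$ and $t_n=\sqrt{M_n}/B_n\to t\in[0,\infty]$. Uniform continuity also gives $U_n(\omega)-\Lambda(\omega_0+t_n\omega)\to0$. Hence
\[
\Lambda(\omega_0+t_n\omega)\to\cos^{2q}\kappa\omega\qquad\text{for }|\omega|\le\pi/(2\kappa).
\]
For $t=0$ the limit would be constant, and for $t=\infty$ it would vanish at all $\omega\neq0$. So $0<t<\infty$, and $\Lambda$ coincides with a full arch of $\cos^{2q}$ on some interval. That interval must be $[-\frac12,\frac12]$, and $\Lambda$ is matched. This proves (c). \qed

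\section{Proof of Theorem~\ref{th:main}(d)}\label{app:matched}

Summing second differences twice gives $\max_kc_k^{B,\nu}\le(B+2)^2\delta(c^{B,\nu})$. It therefore suffices to show that $E=o(B^{-2})$.

Let $w$ be real, continuous and compactly supported, and take $\varpi=\alpha w$. As $\alpha\to0$, the Riemann sums $W$ converge locally uniformly to $\hat w$. Hence, for every bounded and compactly supported $\tilde H$,
\begin{equation}\label{eq:dense}
E(c)\le\big\|K-\tilde H(x)\overline{\tilde H(y)}\,\hat w(\xi)\big\| .
\end{equation}

Let $\Lambda=\chi\cos^{2q}(\pi\,\cdot)$, $\kappa=\pi/B$ and $x_*=(x-\nu)/B$. In this appendix, $S(x)=\Lambda(x_*)$ replaces the spline, and $H=\sqrt S$. Since $q>1$, we have $S\in C^2$ and $H\in C^1$. With $A$ from Lemma~\ref{le:ode}, differentiation gives
\begin{equation}\label{eq:Hode}
H'^2-AS''=2qA\kappa^2S .
\end{equation}

Write $\approx$ for equality up to a kernel of norm $o(B^{-2})$, uniformly in $\nu$. If $\Omega$ is the modulus of continuity of $\Lambda''$, then
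\[
B^2\big|S[x,y,k]-\tfrac12S''(x)\big|\le\Omega(|x-k|/B)+\Omega(|y-k|/B).
\]
Here $\Omega$ is bounded and $\int\Omega(|x|/B)\gamma(x)\,dx\to0$. By Schur's test and \eqref{eq:moments}, the sum in \eqref{eq:newton} is $\approx\frac12S''(x)R(\xi)\hat\rho(\xi)$.

Schur's test and dominated convergence also give the following rule. If $b_B$ is uniformly bounded and $\sup_{x-y=\xi}|b_B(x,y)|\to0$ for each $\xi$, then
\[
B^{-2}b_B(x,y)(1+\xi^2)\hat\rho(\xi)\approx0 .
\]
In particular, $(H(x)-H(y))^2\hat\rho\approx H'(x)^2\xi^2\hat\rho$. Combining \eqref{eq:newton}, \eqref{eq:ims}, Lemma~\ref{le:ode}(i) and \eqref{eq:Hode}, we find
\[
K\approx\Big[H(x)H(y)+\frac{\Lambda''(x_*)}{2B^2}(r_0+ir_1\xi)+qA\kappa^2S(x)\xi^2\Big]\hat\rho(\xi).
\]

Let $\eta>0$. As $\Lambda''(\pm\frac12)=0$, there is a real $v\in C_c^\infty(-\frac12,\frac12)$ with $\|\Lambda''-v\Lambda\|_\infty\le\eta$. Let $V$ be a real primitive of $v$, and set
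\[
\tilde H(x)=H(x)\exp\Big(\frac{r_0v(x_*)}{4B^2}+\frac{ir_1V(x_*)}{2B}\Big),\qquad
w=\rho-\frac{qA\kappa^2}{4\pi^2}\rho'' .
\]
Then $\hat w=(1+qA\kappa^2\xi^2)\hat\rho$. The exponential factor in $\tilde H(x)\overline{\tilde H(y)}$ is bounded and equals $1+O(B^{-2}(1+|\xi|))$. For fixed $\xi$, it equals $1+\frac12B^{-2}v(x_*)(r_0+ir_1\xi)+o(B^{-2})$, uniformly in $x$. The rule above gives
\[
\tilde H(x)\overline{\tilde H(y)}\,\hat w(\xi)\approx
\Big[H(x)H(y)+\frac{(v\Lambda)(x_*)}{2B^2}(r_0+ir_1\xi)+qA\kappa^2S(x)\xi^2\Big]\hat\rho(\xi).
\]
By \eqref{eq:dense} and Schur's test,
\[
\limsup_{B\to\infty}\ \sup_\nu B^2E(c^{B,\nu})\le\frac\eta2\int|r_0+ir_1\xi|\,|\hat\rho(\xi)|\,d\xi .
\]
Letting $\eta\to0$ proves (d). \qed

\section{Proofs of Theorem~\ref{th:rates} and Proposition~\ref{pr:stride}}

The upper bounds in Theorem~\ref{th:rates}(a), (b) follow from Theorem~\ref{th:main}(a), because $\delta=O(B^{-1})$ and $\delta=O(B^{-2})$, respectively.

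\subsection{Lower bounds in (a) and (c)}

Put $s=1$ in case (a) and $s=4$ in case (c). Then $\Lambda(-\frac12+t)\sim at^s$ as $t\downarrow0$, with $a>0$. Suppose that $B^sE\to0$ along a sequence with $B\to\infty$. Let $j$ and $i$ be integers nearest to $\nu-B/2$ and $\nu$. Along a subsequence,
\[
B^sc_{j+k}\to e_k=a\max(k-k_0,0)^s,\qquad c_{i+k}\to\Lambda(0)>0,
\]
for some $k_0\in\R$. The convergence takes place under a common bound \eqref{eq:growth}, with $m=1$ in case (a) and $m=2$ in case (c).

Apply Lemma~\ref{le:rank} on $I$ to $K_1=B^sK(j+\cdot,j+\cdot)$ and $K_2=K(i+\cdot,i+\cdot)$, with $H_1=B^{s/2}H(j+\cdot)$ and $H_2=H(i+\cdot)$. The parameters $\lambda,\sigma$ stay bounded, and $\eps_1,\eps_2\to0$ for suitable designs. Hence $\cD(P[e])=0$. But $\nabla^{s+1}e$ is finitely supported and non-zero, contrary to Lemma~\ref{le:zeros}.

\subsection{Lower bounds in (b)}

Normalize $\|\Lambda''\|_\infty=1$, and work with $c=B^2c^{B,\nu}$, so that $\delta(c)\le1$. Put $\omega_j=(j-\nu)/B$. As $B\to\infty$, uniformly for $\omega_j$ in compact subsets of $(-\frac12,\frac12)$,
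\[
\ell_j(k)=\tfrac12\Lambda''(\omega_j)k^2+o(1)\ \text{ for each }k,\qquad
\frac{p_j^2}{c_j}=\frac{\Lambda'(\omega_j)^2}{\Lambda(\omega_j)}+o(1).
\]
For balanced $\phi,\psi$ it follows that $\langle N_j\rangle_{\phi,\psi}=\Lambda(\omega_j)\Psi(\omega_j)+o(1)$, where
\[
\Psi(\omega)=\Big\langle\frac{\Lambda''(\omega)}{2\Lambda(\omega)}R(x-y)-\frac{\Lambda'(\omega)^2}{4\Lambda(\omega)^2}\,xy\Big\rangle_{\phi,\psi}.
\]

If $\Psi$ were constant for all balanced $\phi,\psi$, then $2R''(\xi)\Lambda''/\Lambda+\Lambda'^2/\Lambda^2$ would not depend on $\omega$. Comparing with its value at a maximum point $\omega_0$ of $\Lambda$, we would obtain \eqref{eq:ode} for $U=\Lambda(\omega_0+\cdot)/\Lambda(\omega_0)$ and $d_*=U''(0)$. By Lemma~\ref{le:ode}(ii), $\Lambda$ would be matched.

So there are $\phi,\psi$ and two disjoint compact intervals of positive length in $(-\frac12,\frac12)$ whose images under $\Psi$ are disjoint. Take $\omega_i$ in one and $\omega_j$ in the other, labelled so that $c_j\le c_i$. The left side of \eqref{eq:local2} is $\Lambda(\omega_j)|\Psi(\omega_j)-\Psi(\omega_i)|+o(1)$. Hence $\eps_i+\eps_j\ge\eta>0$ for all large $B$ and every design. In particular, $E(c)\ge\eta/2$.

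The number of disjoint pairs of this kind is at least a fixed multiple of $B$, and so
\[
\|K-F\|_{\rm HS}^2\ge\sum_j\eps_j^2\ge\eta'B .
\]
Dividing the weights by $B^2$ gives both lower bounds.

\subsection{Upper bound in (c)}

Let $g$ be the Hann window, $\kappa=\pi/B$, $H=g((\cdot-\nu)/B)$ and $S=H^2$. Then
\begin{equation}\label{eq:second}
\rho''=\pi^2(12g-16\rho),\qquad S''=\kappa^2(12H-16S).
\end{equation}
Let $\mu$ be Lebesgue measure on $[-\frac12,\frac12]$ plus unit masses at $\pm\frac12$, and let $[s,t]$ denote the closed interval between $s$ and $t$. Call $Y$ \emph{tame} if $Y(s,t)=Y_0(s)+O(\mu([s,t]))$ with $Y_0$ bounded. If $Y$ is tame and $v$ has compact support and bounded variation, then, uniformly in $a>0$,
\begin{equation}\label{eq:tame}
\big\|Y(s/a,t/a)\,\hat v(\pm(s-t))\big\|\le C\Var(v).
\end{equation}
Indeed, $Y_0$ contributes at most $\|Y_0\|_\infty\|v\|_\infty$. The rest is dominated by a multiple of
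\[
\Var(v)\int\frac{\mathbf 1_{a\theta\in[s,t]}}{|s-t|}\,d\mu(\theta),
\]
and each kernel under the integral has norm at most $\pi$, by Hilbert's inequality.

With $m=(s+t)/2$ and $\tau=s-t$, there are tame $Y_1,Y_2,Y_3$ such that
\begin{equation}\label{eq:expand}
\begin{aligned}
g(s)g(t)&=\rho(m)+\tau^2Y_1=\rho(m)-\tfrac12\pi^2\tau^2g(m)+\tau^4Y_2,\\
g(s)\chi(t)+\chi(s)g(t)&=2g(m)+\tau^2Y_3 .
\end{aligned}
\end{equation}
To see this, first let $s,t\in[-\frac12,\frac12]$. Then $g(s)g(t)=(g(m)-\sin^2(\pi\tau/2))^2$, and the $Y_r$ are smooth on this closed square. So $Y_r(s,t)=Y_r(s,s)+O(|\tau|)$ there. If $[s,t]$ contains $\frac12$ or $-\frac12$, then $g(s),g(t),g(m)\le\min(1,\pi^2\tau^2)$, so the $Y_r$ are bounded, while $\mu([s,t])\ge1$. In the remaining case all terms vanish.

Let $\Op(u,V)$ be the operator with kernel $u(m)\,\cF^{-1}V(\tau)$ in the time variables. In the frequency variables its kernel is $\hat u(\xi)V(\frac{x+y}2)$. Write $\simeq$ for equality up to norm $O(B^{-4})$.

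By Poisson's formula, the kernel of $K$ in the time variables is
\[
g(s)g(t)\sum_n\cF^{-1}S(\tau-n).
\]
We have $\Var(S^{(4)})=O(B^{-4})$, and hence $|\cF^{-1}S(\tau)|\le CB^{-4}|\tau|^{-5}$. The terms $|n|\ge2$ sum to $O(B^{-4})$ pointwise on $[-\frac12,\frac12]^2$. For $n=\pm1$ we have $|\tau-n|=a+a'$, where $a,a'$ are the distances of $s,t$ to opposite endpoints. Since $g(s)g(t)\le\pi^4a^2a'^2$, these terms are $O(B^{-4}/(a+a'))$, and Hilbert's inequality shows that they are $\simeq0$. For $n=0$ we use \eqref{eq:expand}, \eqref{eq:tame} with $v=S^{(4)}$, and \eqref{eq:second}:
\[
K\simeq\Op(\rho,S)+\tfrac18\Op(g,S'')=\Op(\rho,S)+\kappa^2\Op\big(g,\tfrac32H-2S\big).
\]

Now take $\tilde H=H+\kappa^2\chi((\cdot-\nu)/B)$ and $w=\rho-2\kappa^2g$, as in \eqref{eq:hann}. On multiplying out $\tilde H(x)\tilde H(y)\hat w(\xi)$, the terms containing $\kappa^4$ are $\simeq0$. In the others, apply \eqref{eq:expand} at $s=(x-\nu)/B$ and $t=(y-\nu)/B$. The remainders are $\simeq0$ by \eqref{eq:tame}, with $v=\rho^{(4)}$, $g''$ and $\rho''$. This leaves
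\begin{align*}
\tilde H(x)\tilde H(y)\hat w(\xi)
&\simeq\Op(\rho,S)+\frac{\kappa^2}{8\pi^2}\Op(\rho'',H)-2\kappa^2\Op(g,S)+2\kappa^2\Op(\rho,H)\\
&=\Op(\rho,S)+\kappa^2\Op\big(g,\tfrac32H-2S\big).
\end{align*}
The two expansions agree, and \eqref{eq:dense} gives $E=O(B^{-4})$. Theorem~\ref{th:rates} is proved. \qed

\subsection{The stride}

Let $S$ again be the spline \eqref{eq:spline}. By \eqref{eq:newton}, \eqref{eq:splineprop} and the bound $|K[d]|\le\delta\|g\|_2^2$, we have, uniformly on $\R^2$,
\[
K(x,y)=\tfrac12\big(S(x)+S(y)\big)\hat\rho(\xi)+O(\delta),
\]
where $\delta\to0$ as $B\to\infty$. If $\alpha\ge\theta/B$, then $W$ has a period $\tau\in[B/(2\theta),B/\theta]$. Put $\nu_\pm=\nu\pm\tau/2$. For large $B$, the formula above gives $\operatorname{Re}K\ge\eta_0>0$ on $(\nu_\pm+I)^2$, and $K=o(1)$ on $(\nu_\mp+I)\times(\nu_\pm+I)$.

For one choice of the sign, the set $G=\{x\in I:|H(\nu_\pm+x)|\le|H(\nu_\mp+x)|\}$ has measure at least $\frac14$. For $x,y\in G$, periodicity of $W$ gives
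\[
F(\nu_\pm+x,\nu_\pm+y)=m(x)\,F(\nu_\mp+x,\nu_\pm+y)
\]
with a function $|m|\le1$. Integrate over $G^2$ and replace $F$ by $K$ on both sides. If $\eps$ is the error, we obtain $\eta_0|G|^2\le2\eps|G|+o(1)$. Hence $\eps\ge\eta_0/8-o(1)$, which proves Proposition~\ref{pr:stride}. \qed

\end{document}
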